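# Coalescing Random Walks Are an Order-Optimal Permit Policy on Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In token based aggregation, a node with a transmission permit hands all of its data to a random neighbor, where the data are fused. Saligrama and Alanyali proposed controlling the permits to trade messages against time, and analyzed particular policies. We prove lower bounds for every such policy, including centralized ones that observe the entire past. On every connected vertex-transitive graph, the least expected number of messages is, up to universal constant factors, $\sum_{j=2}^n(\log j)/\lambda_j$, where $\lambda_j$ are the normalized Laplacian eigenvalues. The coalescing random walk (CRW), which never withholds a permit, attains this order and also the optimal order of time. On an arbitrary connected graph, the expected number of messages of every policy is at least Kemeny's constant. The optimality of CRW extends to graphs with comparable degrees and hitting times that satisfy spectral gap and heat kernel bounds, such as meshes. It fails on a weighted complete graph, where permit control saves a logarithmic factor.

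## 1 Introduction

A sensor network can compute a sum or a maximum without routing tables. Each node passes what it holds to a random neighbor, data that meet are fused, and the computation ends when a single node holds everything. The energy spent is measured by the number of messages.

Saligrama and Alanyali [1] describe such algorithms in terms of transmission permits. Under SRW there is one permit, which travels through the network and collects the data. Under CRW every node that holds data has a permit. They bound the time and message complexities of both, building on [2, 3], and point to permit control as a way of trading one complexity against the other.

These results leave open how much a well-designed policy can save. A controller could park data at chosen collection points, clear the network region by region, or move two bundles of data only when they happen to be close. We show that on vertex-transitive graphs, and on the other standard topologies listed below, no such policy improves on CRW by more than a constant factor, in messages or in time.

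### 1.1 Permit Policies

We call a bundle of data a *token*, whether or not it currently has a permit. A *permit policy* decides which token is sent next. It may know the graph and the whole history. It cannot choose the receiver, split or copy a token, or prevent two tokens from fusing. The flooding phase of [1] is treated separately in Section 5.

The same model appears in the token management scheme of Israeli and Jalfon [6]. Coppersmith, Tetali and Winkler [7] and Tetali and Winkler [8] analyzed two tokens by means of hitting-time potentials, and [8] includes a cooperative scheduler, the "angel". Bshouty, Higham and Warpechowska-Gruca [9] gave upper bounds for many tokens. Dumitriu, Tetali and Winkler [10] found the optimal schedule for bringing one of several tokens to a target. Our problem is that of an angel who must merge $n$ tokens.

Individual policies are much better understood. The cost of SRW is the cover time, for which lower bounds are given in [11]. For CRW, Oliveira [4] bounded the completion time by the maximal hitting time, and Hermon, Li, Yao and Zhang [5] determined the order of the token density on transitive graphs. These arguments use either a single moving token or independent motion, and an adaptive policy provides neither. Salehkaleybar and Golestani [12] accelerate CRW by letting tokens follow one another's trails. That changes the routing and lies outside our model.

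### 1.2 Time and Message Complexities

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian, and put
$$K=\sum_{j=2}^n\frac1{\lambda_j},\qquad \Lambda=\sum_{j=2}^n\frac{\log j}{\lambda_j}.$$
The first quantity is Kemeny's constant. Our main result, Theorem 4.1, states that on every connected vertex-transitive graph the optimal number of messages is $\Theta(\Lambda)$ and the optimal time is $\Theta(K)$. CRW attains both. The constants are universal, and in particular do not depend on the degree.

Table 1 lists consequences of this theorem and of Corollary 6.1, which does not require symmetry.

| Topology | Messages per node | Time |
|---|---|---|
| Ring | $\Theta(n)$ | $\Theta(n^2)$ |
| Torus or mesh, $d=2$ | $\Theta(\log^2n)$ | $\Theta(n\log n)$ |
| Torus or mesh, fixed $d\ge3$ | $\Theta(\log n)$ | $\Theta(n)$ |
| Clique, hypercube, regular expander | $\Theta(\log n)$ | $\Theta(n)$ |
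| Random geometric graph | $\Theta(\log n)$ | $\Theta(n)$ |

*Table 1: Optimal complexities over all permit policies. CRW attains every entry. The last row holds with high probability, in the unit square with radius $\sqrt{b\log n/n}$ for a sufficiently large constant $b$.*

**Limitations:** We determine orders of magnitude, not leading constants. We do not characterize the optimum on arbitrary graphs. Section 6.2 shows that CRW is not optimal for all reversible chains.

**Paper Organization:** Section 2 defines the model. Section 3 introduces potential functions and gives bounds valid on all graphs. Section 4 proves the main theorem, and Section 5 applies it to algorithms that end with flooding. Section 6 treats graphs without symmetry. Three proofs are deferred to the appendix.

## 2 Problem formulation

Let $P$ be an irreducible transition matrix on a set $V$ of $n\ge2$ nodes, reversible with respect to $\pi$. For a connected graph, $P$ is the simple random walk. We call $P$ *vertex-transitive* if it is invariant under a transitive group of permutations. For $x\in A\subset V$ write $A^{xy}=(A\setminus\{x\})\cup\{y\}$.

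**Definition 2.1.** A permit policy generates sets $A_0=V,A_1,A_2,\dots$ of occupied nodes. At step $i$ it selects $x\in A_{i-1}$, using the past and private randomness. Then $y$ is drawn with probability $P_{xy}$, and $A_i=A_{i-1}^{xy}$. The *message complexity* of the policy is the expected number of steps until one token remains.

**Definition 2.2.** Give each node a unit-rate Poisson clock. Let the policy grant and revoke permits at any time, and let an occupied node with a permit transmit when its clock ticks. The *time complexity* is the expected time until one token remains.

We write $M^*,\tau^*$ for the infima of these complexities over all policies, and $M_C,\tau_C$ for their values under CRW. Unless stated otherwise, $c$ and $C$ are positive universal constants.

**Kernels.** We identify a function $f$ with the measure of masses $f(x)\pi(x)$. A signed measure $w$ has masses $w_x$ and norm $\|w\|=\sum_x|w_x|$. Removing its atom at $x$ gives $w_{-x}$. The kernel of a matrix $B$ is $B(x,y)=B_{xy}/\pi(y)$, so that
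$$Bw(x)=\sum_yB(x,y)w_y,\qquad \langle w,u\rangle=\sum_xw_xu(x).$$

Let $L=I-P$, with eigenvalues $\lambda_j$ and eigenfunctions $\varphi_j$ orthonormal in $L^2(\pi)$. Put
$$R_s=(L+1/s)^{-1},\qquad S_s=R_s/s,\qquad r(s)=\max_xR_s(x,x).$$
The Markov operator $S_s$ runs the continuous-time walk for an exponential time of mean $s$. For $s<t$,
$$LR_s=I-S_s,\qquad R_t-R_s=(1-s/t)S_sR_t.\tag{1}$$
Hence $0\le R_s\le R_t$ entrywise, and $S_sR_t\le2R_t$ entrywise when $s\le t/2$.

The mean hitting time of $x$ from stationarity is $h(x)=\sum_{j\ge2}\varphi_j(x)^2/\lambda_j$, and its $\pi$-average is $K$ [15]. Let
$$h_-=\min_xh(x),\qquad H=\max_xh(x),\qquad R=R_H.$$
All mean hitting times are at most $2H$. Since $1/\lambda_2\le K\le H$, the spectral expansion gives
$$H+h(x)/2\le R(x,x)\le 2H,\qquad R(x,y)\le2H.\tag{2}$$
If $P$ is vertex-transitive, every function of $L$ has a constant diagonal, and $h_-=H=K$.

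## 3 Potentials for Token-Based Algorithms

For a function $\Psi$ of the occupied set, the expected loss when $x$ transmits is
$$\mathcal D_x\Psi(A)=\Psi(A)-\sum_yP_{xy}\Psi(A^{xy}).$$
A bound on this loss that holds for every choice of $x$ gives a lower bound for every policy.

**Lemma 3.1.** *Suppose $b>0$ and $\mathcal D_x\Psi(A)\le b$ whenever $x\in A$ and $|A|\le k$. Fix a nonempty set $A'_0$ of at most $k$ nodes, and let $A'_i$ be the set of nodes holding their data after step $i$. For every policy and every stopping time $\sigma$ with finite mean,*
$$b\,E\sigma\ge\Psi(A'_0)-E\Psi(A'_\sigma).$$

**Proof.** A transmission from $x$ to $y$ changes $A'$ to $(A')^{xy}$ if $x\in A'$, and leaves it unchanged otherwise. Thus $\Psi(A'_i)+bi$ is a submartingale with bounded increments. ∎

### 3.1 Bounds Valid on All Graphs

**Theorem 3.1.** *For every $P$ we have $M^*\ge K$ and $\tau^*\ge h_-/2$.*

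**Proof.** Generate a rooted spanning forest by Wilson's algorithm, with walks killed at rate $1/s$. Its law does not depend on the order in which walks are started [13, 14]. Let $\Psi(A)$ be $s$ times the expected number of trees that meet $A$.

Start the walks from $A\setminus\{x\}$ first, and let $\mathcal B$ be the union of their branches. Then
$$\Psi(A^{xy})=\Psi(A\setminus\{x\})+Eu(y),$$
where $u(y)$ is $s$ times the probability that a walk from $y$ is killed before hitting $\mathcal B$. Off $\mathcal B$ we have $Lu=1-u/s\le1$, and on $\mathcal B$ we have $Lu\le0$. So $\mathcal D_x\Psi\le1$.

A node is a root with the probability that a walk started there is killed there. Therefore $\Psi(V)=\operatorname{tr}R_s$, while $\Psi(\{x\})=s$. Lemma 3.1 gives $M^*\ge\sum_{j\ge2}(\lambda_j+1/s)^{-1}$. Now let $s\to\infty$.

The time bound is the two-token argument of [7, 8]. Let $Z(x,y)=\sum_{j\ge2}\varphi_j(x)\varphi_j(y)/\lambda_j$. Each row has $\pi$-mean zero, so we can follow the data of two distinct nodes with $Z(x,y)\le0$. Until they meet, a move of either raises $Z$ by $1$ on average, and such moves occur at rate at most $2$. At the meeting, $Z\ge h_-$. ∎

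The next theorem supplies the upper bounds. Its first claim is due to Oliveira [4]. For regular graphs the message bounds also follow from the density estimates of [5], and the appendix gives a short direct proof.

**Theorem 3.2.** *For every $P$ we have $\tau_C\le CH$ and $M_C\le C(\pi_{\max}/\pi_{\min})H\log n$. If $P$ is vertex-transitive, then $M_C\le C\sum_{\ell\ge0}r(2^{-\ell}K)$.*

### 3.2 The Field Near a Token

Our remaining potentials are electrostatic. We spread a background charge $g$ over the network, place opposite charges $\omega$ on the tokens, and consider the field $R(g-\omega)$. The following lemma bounds how often the smoothed field is small near a heavily charged token. Put
$$\rho=\min_xR(x,x),\qquad \Delta_s=\rho-\max_x(S_sR)(x,x).$$

**Lemma 3.2.** *Let $0<2s\le t\le H$, $0\le g\le F$ and $\omega\ge0$. Suppose that for some node $x$ and some $v>0$,*
$$R(g-\omega_{-x})(x)=\rho\,\omega_x,\qquad \omega_x\Delta_s\ge Ft+2v.$$
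*Let $\chi$ be the indicator of the set where $S_sR(g-\omega)\le v$. Then*
$$S_s\chi(x)\le\frac1v\Big[(F+\|\omega\|)\sqrt{2H\beta(x)}+4R_t\omega_{-x}(x)\Big],$$
*where $d(y)=(R-R_t)(y,y)$ and $\beta=(S_s^2-I)d+8sH/t$. The function $\beta$ is nonnegative everywhere.*

The proof appears in the appendix.

## 4 Vertex-Transitive Topologies

**Theorem 4.1.** *If $P$ is vertex-transitive, then*
$$c\Lambda\le M^*\le M_C\le C\Lambda,\qquad K/2\le\tau^*\le\tau_C\le CK.$$
*Moreover, for every policy and every stopping time $\sigma$ with finite mean,*
$$E\sigma\ge c\Lambda-CK\,E\log(2|A_\sigma|).\tag{3}$$

Throughout this section $P$ is vertex-transitive, so $H=K$. We first write $\Lambda$ as a sum over time scales.

**Lemma 4.1.** $c\Lambda\le\sum_{\ell\ge0}r(2^{-\ell}K)\le C\Lambda$.

**Proof.** Since $r(s)=\operatorname{tr}R_s$, the sum equals $2K+\sum_{j\ge2}\sum_{\ell\ge0}(\lambda_j+2^\ell/K)^{-1}$. Up to constant factors, this is
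$$K\sum_{j\ge2}p_j\big(1+\log(1/p_j)\big),\qquad p_j=\frac1{K\lambda_j}.$$
The $p_j$ are nonincreasing and sum to one, so $p_j\le1/(j-1)$. This gives the lower bound. Gibbs' inequality against the weights $1/(j(j-1))$ gives $\sum p_j\log(1/p_j)\le2\sum p_j\log j$, and hence the upper bound. ∎

We must show that every policy pays about $r(s)$ messages for each scale $s$. Separate bounds for the scales cannot simply be added, because one message might serve many of them. We therefore place all scales in a single field.

### 4.1 The Potential

Fix a nonempty set $A$. For a signed measure $\mu$, let $\Pi\mu$ be the unique measure on $A$ such that $R\Pi\mu=R\mu$ on $A$. It minimizes $\langle\mu-w,R(\mu-w)\rangle$ over measures $w$ on $A$.

This is the classical balayage. By the strong Markov property, $\Pi\delta_y$ is the hitting distribution of $A$ for a walk from $y$ killed at rate $1/K$. Thus $\Pi$ is positive, $\|\Pi\mu\|\le\|\mu\|$, and $R\Pi\mu\le R\mu$ everywhere when $\mu\ge0$.

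For $N=2,4,8,\dots$ put
$$s_N=KN^{-24},\qquad t_N=KN^{-14},\qquad v_N=r(s_N)/N.$$
Call $N$ a *level* if $r(s_N)\ge K/N$. There are finitely many levels, since $r(s)\le ns$. Each satisfies $K/N^2\le v_N\le2K/N$. In this section, sums over $N$ run over levels.

Given functions $a_N:V\to[0,1]$, let $f_N=NS_{s_N}a_N$ and $f=\sum_Nf_N$. Define
$$\Psi(A)=\max_{(a_N)}\Big\{2\sum_Nr(s_N)\langle a_N,1\rangle-\langle f-\Pi f,R(f-\Pi f)\rangle\Big\}.\tag{4}$$
Informally, $a_N$ marks the region where the tokens are at least as dense as $N^2$ evenly spread tokens would be.

Fix a maximizer, and write
$$w^N=\Pi f_N,\qquad U_N=R(f_N-w^N)\ge0,\qquad w=\sum_Nw^N,\qquad U=\sum_NU_N.$$
Differentiating the objective in $a_N(y)$ shows that
$$a_N(y)>0\quad\Longrightarrow\quad S_{s_N}U(y)\le v_N.\tag{5}$$

**Lemma 4.2.** *For every level, $U_N\le2v_N$ and $w^N_x\le3/N$ for all $x$. Moreover $\Psi(A)\le CK\log(2|A|)$.*

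**Proof.** Write $s=s_N$, and note that $Ns\le v_N/2$. We have $(L+1/K)U_N=f_N-w^N$ and $f_N\le N$. By (1),
$$U_N-S_sU_N=R_sLU_N\le Ns-R_sw^N.\tag{6}$$
The function $W=U_N+NR_sa_N$ satisfies $(L+1/K)W\le Na_N+Ns/K$. Let $y$ maximize $W$, so that $LW(y)\ge0$. If $a_N(y)=0$, then $W(y)\le Ns$. Otherwise (5) and (6) give $U_N(y)\le v_N+Ns$, so $W(y)\le v_N+2Ns$. In both cases $U_N\le W\le2v_N$.

At $x\in A$ we have $U_N(x)=0$, so (6) yields $r(s)w^N_x\le2v_N+Ns\le3v_N$. This is the second claim.

Integrating the equation for $U_N$ against $\pi$ gives
$$N\langle a_N,1\rangle=\|w^N\|+\langle U_N,1\rangle/K\le7|A|/N.$$
Hence $\Psi(A)\le4K\sum_N\min(1,7|A|/N^2)\le CK\log(2|A|)$. ∎

### 4.2 The Loss per Message

Let $q=\Pi1$, so that $\|q\|\le1$. The quantity
$$c_N(A,x)=q_x\,R_{t_N}q_{-x}(x)/K$$
measures how close the token at $x$ is to the other tokens at time scale $t_N$.

**Lemma 4.3.** $\mathcal D_x\Psi(A)\le132+48\sum_NN^6c_N(A,x)$.

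**Proof.** To bound $\Psi(A^{xy})$ from below, keep the functions $a_N$ and move the charge $w_x$ to $y$. The diagonal of $R$ is constant, so only the cross term in the energy changes. Therefore
$$\mathcal D_x\Psi(A)\le2w_x\,LR(f-w_{-x})(x)=2w_x\big(f(x)-\rho w_x/K\big)\le2\sum_NNw_xS_{s_N}a_N(x).\tag{7}$$
The levels with $Nw_x\le9$ contribute at most $36$.

Consider a level with $Nw_x>9$. Put $g=\sum_{N'\le N}f_{N'}\le2N$ and $\omega=\Pi g\le2Nq$. By Lemma 4.2, $\omega_x\ge w_x-3/N\ge6/N$, and hence $q_x\ge N^{-2}$. Since $R(g-\omega)\le U$, condition (5) shows that $a_N$ vanishes wherever $S_{s_N}R(g-\omega)>v_N$.

We apply Lemma 3.2 with $s=s_N$, $t=t_N$, $F=2N$ and $v=v_N$. Its first hypothesis holds because $R(g-\omega)(x)=0$. For the second, the identity $(I-S_s)R=R_s(I-S_K)$ and (2) give
$$\Delta_s\ge r(s)-2s\ge r(s)/2,$$
so $\omega_x\Delta_s\ge3v\ge Ft+2v$. The function $d$ is constant, so $\beta=8KN^{-10}$. We obtain
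$$S_{s_N}a_N(x)\le\frac{N^2}K\Big[16KN^{-4}+8NR_{t_N}q_{-x}(x)\Big]\le16N^{-2}+8N^5c_N(A,x).$$
Lemma 4.2 gives $w_x\le3$. So this level contributes at most $96/N+48N^6c_N(A,x)$ to (7). Summing over levels completes the proof. ∎

A policy could try to exploit Lemma 4.3 by moving only tokens that are close to others. The next potential increases on such moves.

**Lemma 4.4.** *For every level there is a set function $\Phi_N$ with values in $[-K,0]$ such that*
$$\mathcal D_x\Phi_N(A)\le137-2N^7c_N(A,x).$$

**Proof.** Let $\varepsilon=N^{-7}$ and $t=t_N=\varepsilon^2K$. The operator $B=R-\varepsilon R_t$ is positive definite. Define
$$\Phi_N(A)=-\min_u\langle1-u,B(1-u)\rangle,$$
where $u$ ranges over signed measures on $A$. Taking $u=0$ shows that $\Phi_N\ge-K$.

We first show that the minimizer $u$ is close to $q$. Write $B=R(I-\varepsilon J)$, where $J=I-(1-t/K)S_t$ satisfies $\|J\mu\|\le2\|\mu\|$. The minimizer obeys $B(1-u)=0$ on $A$, which means
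$$q-u=\varepsilon\,\Pi J(1-u).$$
Thus $\|q-u\|\le2\varepsilon(2+\|q-u\|)$. It follows that $\|q-u\|\le8\varepsilon$ and $\|u\|\le3$.

Now move the charge $u_x$ with the token, as in (7). Since $LB=(1-\varepsilon)I-S_K+\varepsilon S_t$ and $LB1=0$,
$$\mathcal D_x\Phi_N(A)\le2u_x\,LB(1-u_{-x})(x)=2u_xS_Ku_{-x}(x)-\frac2{\varepsilon K}\,u_xR_tu_{-x}(x).$$
By (2), the first term is at most $4|u_x|\|u_{-x}\|\le9$. Also
$$|u_xR_tu_{-x}(x)-q_xR_tq_{-x}(x)|\le2K(\|u\|+\|q\|)\|u-q\|\le64\varepsilon K.$$
So the second term is at most $128-2c_N(A,x)/\varepsilon$. ∎

**Proof of Theorem 4.1.** Let $\Psi^*=\Psi+24\sum_N\Phi_N/N$. The terms containing $c_N$ in Lemmas 4.3 and 4.4 cancel, so $\mathcal D_x\Psi^*\le C$. Also $\Psi-24K\le\Psi^*\le\Psi$.

For $A=V$ we have $\Pi f=f$, and hence $\Psi(V)=2\sum_Nr(s_N)$. The powers of two that are not levels would add at most $2K$ to this value. Since $r$ is increasing and $r(K)\le2K$,
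$$\Psi(V)\ge\frac1{12}\sum_{\ell\ge0}r(2^{-\ell}K)-6K.$$
Lemmas 3.1, 4.1 and 4.2 now give (3).

In particular $M^*\ge c\Lambda-CK$. Since $M^*\ge K$ by Theorem 3.1, we obtain $(1+C)M^*\ge c\Lambda$. The remaining claims follow from Theorems 3.1 and 3.2 and Lemma 4.1. ∎

## 5 Two-Phase Algorithms

The two-phase algorithm of [1] stops CRW early and floods each remaining token separately. We allow any permit policy in the first phase and any stopping time for the switch. A flood reaches every node, so it costs at least $n-1$ messages.

**Theorem 5.1.** *If $P$ is vertex-transitive, every such two-phase algorithm sends at least $c\Lambda-CK\log(2+K/n)$ messages on average.*

**Proof.** Let $\gamma$ be the expected number of tokens at the switch. By (3) and Jensen's inequality, the total is at least $c\Lambda-CK\log(2\gamma)+(n-1)\gamma$. Minimize over $\gamma>0$. ∎

On cliques, hypercubes and tori of fixed dimension $d\ge2$, the subtracted term is $o(\Lambda)$. There the flooding phase may shorten the computation, but it cannot reduce the order of the message count.

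On the two-dimensional torus the bound is of order $n\log^2n$, which matches Table 1 of [1]. It also shows that the smaller estimate $O(n\log n)$, given for two-dimensional grids in Section 6.3 of [1], cannot hold on the torus.

## 6 Time and Message Complexities for General Graphs

Without symmetry the diagonal of $R$ varies, so moving a charge changes its self-energy. We handle this by assigning every token the smallest diagonal value $\rho$. This succeeds when long times contribute little to the hitting times.

Let $p_u(x,y)$ be the kernel of $e^{-uL}$, so that $h(x)=\int_0^\infty(p_u(x,x)-1)\,du$. Define
$$\theta(s)=\max_x\int_0^\infty(1-e^{-u/s})(p_u(x,x)-1)\,du=\max_x\sum_{j\ge2}\frac{\varphi_j(x)^2}{\lambda_j(1+s\lambda_j)}.$$

**Theorem 6.1.** *For every $P$ and every $0<s\le H$ with $\theta(s)\le h_-/4$,*
$$M^*\ge c\,h_-\log(H/s)-CH.$$

The proof appears in the appendix.

### 6.1 Graphs on Which CRW Is Optimal

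**Corollary 6.1.** *Let $\kappa\ge1$ and $t_0=H/\log n$. Suppose that $\pi_{\max}\le\kappa\pi_{\min}$, $H\le\kappa h_-$, $1/\lambda_2\le\kappa t_0$, and*
$$p_u(x,x)\le\kappa t_0/u\qquad\text{for all }x\text{ and }t_0n^{-1/\kappa}\le u\le t_0.$$
*Then $M^*$ and $M_C$ are $\Theta(H\log n)$, and $\tau^*$ and $\tau_C$ are $\Theta(H)$, with constants depending only on $\kappa$.*

**Proof.** Take $\delta=1/(8\kappa^2)$ and $s=t_0n^{-\delta}$. Splitting the integral at $t_0n^{-1/\kappa}$ and $t_0$ gives
$$\theta(s)\le n^{\delta-1/\kappa}H+\kappa t_0(1+\delta\log n)+\kappa^2t_0.$$
For $n$ large in terms of $\kappa$, this is at most $H/(4\kappa)\le h_-/4$. Theorem 6.1 then gives the lower bound on $M^*$. For bounded $n$, use $M^*\ge K\ge H/\kappa$. The other claims follow from Theorems 3.1 and 3.2. ∎

**Expanders and meshes with $d\ge3$:** For regular expanders and for these meshes, $h(x)=\Theta(n)$ and $1/\lambda_2=O(n^{2/3})$. The heat kernel condition follows from $p_u(x,x)\le1+e^{-\lambda_2u}/\pi(x)$.

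**2D mesh:** The hypotheses follow from the standard estimates $h(x)=\Theta(n\log n)$, $1/\lambda_2=\Theta(n)$ and $p_u(x,x)=O(1+n/u)$.

**Random geometric graphs:** Take radius $\sqrt{b\log n/n}$ with $b$ a large constant. Constants in this paragraph may depend on $b$. Tile the square by $m\times m$ cells, with $m^2=\Theta(n/\log n)$, so that nodes in equal or adjacent cells are joined. With high probability, all cell counts and degrees are $\Theta(\log n)$.

We use Nash's argument [16]. Applying the Poincaré inequality of the grid to cell averages gives a Poincaré constant $O(k^2)$ on boxes of about $k\times k$ cells. Hence $1/\lambda_2=O(m^2)$, and $\phi(u)=p_{2u}(x,x)$ satisfies
$$\phi\le-Ck^2\phi'+Cm^2/k^2,\qquad1\le k\le m.$$
Taking $k=1$ shows that $\phi$ falls exponentially from $O(n)$ to $2Cm^2$. After that, taking $k^2=2Cm^2/\phi$ gives $\phi'\le-c\phi^2/m^2$ as long as $\phi\ge2C$. Thus $p_u(x,x)=O(1+m^2/u)$ for $u\ge\log n$, and $H=O(n+m^2\log m)=O(n)$. Finally, $h(x)\ge(1/\pi(x)-1)/2\ge cn$. So the corollary applies.

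### 6.2 A Network on Which Control Helps

Let $V=\{1,\dots,n\}$ and $P_{xy}=\pi(y)$, with $\pi(y)$ proportional to $y^{-1/3}$. For $j=n,\dots,2$, move the token at $j$ until it lands in $\{1,\dots,j-1\}$. The expected cost is $O(\sum_k(n/k)^{2/3})=O(n)$.

Under CRW, the data of distinct nodes $x$ and $y$ meet by time $t$ with probability at most $\pi(x)+\pi(y)+2t\sum_z\pi(z)^2$. Here $\sum_z\pi(z)^2=O(1/n)$. So the expected number of ordered pairs of data items that share a token is $O(n(1+t))$.

By the Cauchy–Schwarz inequality, the expected number of tokens is at least $cn/(1+t)$. Subtracting one and integrating gives $M_C=\Omega(n\log n)$. Thus the conclusion $M_C=O(M^*)$ cannot hold for all reversible chains.

## 7 Appendix

### 7.1 Proof of Theorem 3.2

We use two results of Oliveira [4, Theorem 1.1 and its dual form, Corollary 1.1]. The mean coalescence time is at most a universal multiple of the maximal hitting time. So is the mean consensus time of the voter model, from any initial state. Both are therefore at most $CH$.

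If $\pi_{\max}>1/16$, then $n\le16\pi_{\max}/\pi_{\min}$, and both message bounds follow from $M_C\le n\tau_C$. Assume otherwise.

By duality [15], the set of nodes whose data are at $x$ at time $t$ has the law of a voter cluster $\zeta_t$ started from $\{x\}$. Hence
$$M_C=\sum_xE_{\{x\}}\big[\text{time until }\zeta_t\in\{\emptyset,V\}\big].$$
The mass $m_t=\pi(\zeta_t)$ is a martingale. It reaches $1/16$ with probability at most $16\pi(x)$, so times with $m_t\ge1/16$ contribute at most $CH$ in total.

For each $\mu=2^j\pi_{\max}\le1/16$ with $j\ge0$, choose $s=s(\mu)\le H$ with $s=8\mu r(s)$. This is possible because $s/r(s)$ increases continuously from $\pi_{\min}$ and is at least $1/2$ at $s=H$. Put
$$Q_t=r(s)m_t^2-\langle1_{\zeta_t},R_s1_{\zeta_t}\rangle\ge0.$$
The indicator $1_\zeta$ has drift $-L1_\zeta$. A flip at $z$ also contributes the second-order term $\pi(z)^2(r(s)-R_s(z,z))\ge0$ to $Q_t$. By (1), the drift of $Q_t$ is at least
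$$2m_t-2r(s)m_t^2/s,$$
which is at least $m_t$ while $m_t\le4\mu$.

Start an excursion whenever the mass is in $(0,2\mu)$, and end it when the mass leaves $(0,4\mu)$. It ends with mass at most $5\mu$. If it starts with mass $m$, optional stopping gives $E\int m_t\,dt\le5\mu r(s)m$ over the excursion. Another excursion follows with probability at most $m/(4\mu)$. The expected starting masses therefore sum to at most $2\pi(x)$, and
$$E\int_0^\infty m_t\mathbf 1\{m_t<2\mu\}\,dt\le10\mu\,r(s(\mu))\,\pi(x).$$

After summing over $x$, masses in $[\mu,2\mu)$ contribute at most $10r(s(\mu))$ to $M_C$. Masses below $\pi_{\max}$ contribute at most $20H\pi_{\max}/\pi_{\min}$. There are at most $\log_2n$ values of $\mu$, and $r(s(\mu))\le2H$, which proves the general bound.

Finally, $s(2\mu)\ge2s(\mu)$, so $\sum_\mu r(s(\mu))\le\sum_{\ell\ge0}r(2^{-\ell}H)$. Together with $H\le r(H)$, this proves the transitive bound. ∎

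### 7.2 Proof of Lemma 3.2

Let $\Gamma=R-R_t$, which is positive semidefinite, and let $u=\Gamma(g-\omega_{-x})$. Then
$$R(g-\omega)=u+R_tg-R_t\omega_{-x}-\omega_xR(\cdot,x).$$
The first hypothesis gives $u(x)\ge\rho\omega_x-Ft$. The operator $S_sR$ is positive semidefinite, so all entries of its kernel are at most $\rho-\Delta_s$. Therefore
$$S_sR(g-\omega)(y)\ge\omega_x\Delta_s-Ft-|S_su(y)-u(x)|-S_sR_t\omega_{-x}(y).$$
By the second hypothesis,
$$v\chi(y)\le|S_su(y)-u(x)|+S_sR_t\omega_{-x}(y).$$
Let $Y$ be obtained from $x$ by two steps of $S_s$. Applying $S_s$ at $x$ and using $S_s^2R_t\le4R_t$, we get
$$vS_s\chi(x)\le E|u(Y)-u(x)|+4R_t\omega_{-x}(x).$$

Put $e(x,y)=d(x)+d(y)-2\Gamma(x,y)\ge0$. The Cauchy–Schwarz inequality gives $|\Gamma(y,z)-\Gamma(x,z)|\le\sqrt{2He(x,y)}$ for every $z$. Hence
$$E|u(Y)-u(x)|\le(F+\|\omega\|)\sqrt{2H\,Ee(x,Y)}.$$
At every node $x$,
$$Ee(x,Y)=(S_s^2-I)d(x)+2\big((I-S_s^2)\Gamma\big)(x,x).$$
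Comparing eigenvalues gives $(I-S_s^2)\Gamma\preceq2sL\Gamma\preceq(2s/t)R_t$ in the semidefinite order. By (2), $0\le Ee(x,Y)\le\beta(x)$. ∎

### 7.3 Proof of Theorem 6.1

The spectral expansion gives $(S_sR)(x,x)\le H+\theta(s)$. With (2), this shows $\Delta_s\ge h_-/4$.

Let $F$ be the largest power of two with $F^{23}\le H/s$. We may assume $F\ge4$ and $h_-\ge H/F$, since otherwise $h_-\log(H/s)\le CH$. Put $t=HF^{-9}$. We follow the data of only $k=F^2$ nodes, so all sets $A$ below have at most $k$ elements.

**The potential.** Let $N$ range over $2,4,\dots,F/2$. For $a_N:V\to[0,1]$ let $f=\sum_NNS_sa_N\le F$. Define
$$\Psi(A)=\max\Big\{2h_-\sum_N\langle a_N,1\rangle-Q(f,w)\Big\},$$
$$Q(f,w)=\langle f,Rf\rangle-2\langle w,Rf\rangle+\sum_{x\ne z}w_xw_zR(x,z)+\rho\sum_xw_x^2.$$
The maximum is over $(a_N)$ and nonnegative measures $w$ on $A$. At a maximizer, the first-order conditions are
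$$w_x>0\ \Rightarrow\ R(f-w_{-x})(x)=\rho w_x,\qquad a_N(y)>0\ \Rightarrow\ S_sR(f-w)(y)\le h_-/N.$$
Since $\rho\ge H$, they give $w_x\le F$ and $\|w\|\le F^3$.

**Its loss.** Move $w_x$ with the token. If it lands on an occupied node $y\neq x$, the interaction $2w_xw_yR(y,y)$ is replaced by $2w_xw_y\rho$, which is no larger. So $\mathcal D_x\Psi\le2w_xf(x)$, as in (7).

The terms with $Nw_x\le12$ contribute at most $48$. For each other $N$, apply Lemma 3.2 with $g=f$, $\omega=w$ and $v=h_-/N\ge H/F^2$. Its second hypothesis holds because $w_x\Delta_s\ge3v$ and $Ft\le v$. With $G_x=\sum_{z\in A\setminus\{x\}}R_t(x,z)$, we obtain
$$\mathcal D_x\Psi\le48+4F^7\sqrt{2\beta(x)/H}+8F^5G_x/H\le49+8F^{14}\beta(x)/H+8F^5G_x/H.$$

**Corrections.** Let $\psi=R_s(I+S_s)d$. Then $0\le\psi\le4sH$ and $L\psi=(I-S_s^2)d$. Define
$$\Psi_1(A)=\sum_{x\in A}\big(\psi(x)-4sH\big),\qquad\Psi_2(A)=\sum_{\{x,z\}\subset A,\ x\neq z}\big(R_t(x,z)-2H\big).$$
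All summands are nonpositive, so the terms removed by a merger can only raise these sums. Hence
$$\mathcal D_x\Psi_1\le-\beta(x)+8sH/t,\qquad\mathcal D_x\Psi_2\le-G_x/t.$$
The function $\Psi^*=\Psi+8F^{14}\Psi_1/H+8F^5t\Psi_2/H$ therefore satisfies
$$\mathcal D_x\Psi^*\le49+64F^{14}s/t\le113,\qquad 0\le\Psi-\Psi^*\le32F^{16}s+8F^9t\le40H.$$

**Initial value.** Take every $a_N\equiv1$, so that $f\equiv F-2$. Let $w$ put mass $(F-2)/k$ on each of $k$ independent samples from $\pi$. Then $Q(f,w)\le\langle f-w,R(f-w)\rangle$, and the right side has mean $(F-2)^2(\operatorname{tr}R-H)/k\le H$. So some set $A'_0$ of at most $k$ nodes has
$$\Psi(A'_0)\ge2h_-(\log_2F-1)-H.$$

**Final value.** For $A=\{x\}$, minimizing over $w_x$ gives $Q\ge\langle f,Rf\rangle-(Rf(x))^2/\rho$. We have
$$Rf-S_sRf=R_s(I-S_H)f\le sF,$$
and both $Rf$ and $S_sRf$ lie in $[0,FH]$. By the Cauchy–Schwarz inequality,
$$(Rf(x))^2\le(S_sRf(x))^2+2sF^2H\le(\rho-\Delta_s)\langle f,Rf\rangle+2sF^2H.$$
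Since $\langle f,Rf\rangle\ge H\langle f,1\rangle^2$ and $H\le\rho\le2H$, it follows that $Q\ge h_-\langle f,1\rangle^2/8-H$. The reward term is at most $h_-\langle f,1\rangle$. Thus $\Psi(\{x\})\le2h_-+H\le3H$.

Lemma 3.1, applied to $\Psi^*$, gives
$$113M^*\ge2h_-(\log_2F-1)-44H.$$
The theorem follows because $(2F)^{23}>H/s$. ∎

## References

[1] V. Saligrama and M. Alanyali. A token based approach to distributed computation in sensor networks. arXiv:1103.2289, 2011.

[2] O. Savas, M. Alanyali and V. Saligrama. Randomized sequential algorithms for data aggregation in sensor networks. *CISS*, 2006.

[3] J. T. Cox. Coalescing random walks and voter model consensus times on the torus in $\mathbb Z^d$. *Ann. Probab.* 17, 1989.

[4] R. I. Oliveira. On the coalescence time of reversible random walks. *Trans. Amer. Math. Soc.* 364, 2012. arXiv:1009.0664.

[5] J. Hermon, S. Li, D. Yao and L. Zhang. Mean field behavior during the Big Bang regime for coalescing random walks. *Ann. Probab.* 50, 2022. arXiv:2105.11585.

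[6] A. Israeli and M. Jalfon. Token management schemes and random walks yield self-stabilizing mutual exclusion. *PODC*, 1990.

[7] D. Coppersmith, P. Tetali and P. Winkler. Collisions among random walks on a graph. *SIAM J. Discrete Math.* 6, 1993.

[8] P. Tetali and P. Winkler. Simultaneous reversible Markov chains. In *Combinatorics, Paul Erdős is Eighty*, vol. 1, 1993.

[9] N. H. Bshouty, L. Higham and J. Warpechowska-Gruca. Meeting times of random walks on graphs. *Inform. Process. Lett.* 69, 1999.

[10] I. Dumitriu, P. Tetali and P. Winkler. On playing golf with two balls. *SIAM J. Discrete Math.* 16, 2003.

[11] D. Zuckerman. A technique for lower bounding the cover time. *SIAM J. Discrete Math.* 5, 1992.

[12] S. Salehkaleybar and S. J. Golestani. Token-based function computation with memory. arXiv:1703.08831.

[13] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996.

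[14] L. Avena and A. Gaudillière. Two applications of random spanning forests. *J. Theoret. Probab.* 31, 2018.

[15] D. Aldous and J. Fill. *Reversible Markov Chains and Random Walks on Graphs.* Unfinished monograph, 2002.

[16] P. Diaconis and L. Saloff-Coste. Nash inequalities for finite Markov chains. *J. Theoret. Probab.* 9, 1996.
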